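\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

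\title[Lossy Data Compression with Quantum Side Information]{Lossy Data Compression with Quantum Side Information:\\ The Wyner--Ziv Formula Can Be Exponentially Too Large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lossy compression of a classical memoryless source when the decoder holds quantum side information. Luo and Devetak showed that the optimal rate is the regularization of the Wyner--Ziv expression $\min I(X;U|B)$. No regularization is needed for classical side information or for lossless compression. We show that it is needed in general, and that its effect can be exponential. We construct sources with letters of $2N$ bits, and $\{0,1\}$-valued distortion measures, for which the single-letter expression is linear in $N$ while the optimal rate is $O(\log^5N)$. This holds at every fixed fraction $\theta\in(0,1)$ of the zero-rate distortion, which for these sources is about $1/N$. We also determine the worst case exactly, in two senses. Passing to blocks of $n$ letters divides the expression by at most $n$. If the quantum part of the side information is erased with probability $\omega$, full regularization divides it by at most $1/\omega$. Both constants are optimal. Moreover, for every $n$ there are a source and a distortion level at which the $n$-letter expression is arbitrarily close, in ratio, to the lossless limit $H(X|B)$, while the optimal rate is an arbitrarily small fraction of that limit. In our codes the decoder uses classical parity checks and linear optics to rebuild erased quantum side information, without learning the source. The distortion measures are obtained by a random construction.
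\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two theorems govern the compression of a memoryless source $X$ for a decoder who observes a correlated random variable $Y$. If the source must be recovered exactly, the optimal rate is the conditional entropy $H(X|Y)$, by the theorem of Slepian and Wolf \cite{SW73}. If an average distortion $D$ is tolerated, the optimal rate is
\begin{equation}\label{eq:WZ}
\min I(X;U|Y),
\end{equation}
by the theorem of Wyner and Ziv \cite{WZ76}. The minimum runs over auxiliary variables $U$, generated from $X$, such that distortion $D$ can be reached from $U$ and $Y$. Both formulas are \emph{single-letter}: they refer to one use of the source, although the codes act on long blocks.

Suppose now that the side information is a quantum system $B$. The lossless theory extends to this case with its structure intact. Devetak and Winter \cite{DW03} proved that the optimal rate is $H(X|B)$. Cheng, Hanson, Datta and Hsieh \cite{CHDH21} determined the strong converse exponent and the moderate deviation behavior, and bounded the error exponent from both sides, all in single-letter terms.

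The lossy theory is less complete, even at first order. Let $R(D)$ be the optimal rate, let $R^{(1)}(D)$ be the expression \eqref{eq:WZ} with $B$ in place of $Y$, and let $R^{(n)}(D)$ be the same expression for a block of $n$ letters, divided by $n$. Luo and Devetak \cite{LD09} proved that $R(D)=\lim_nR^{(n)}(D)$. The classical argument that removes this limit absorbs the side information of the other letters into $U$. It is unavailable here, because $U$ has to be classical. To our knowledge, it has remained unknown whether $R(D)=R^{(1)}(D)$.

We answer this question in the negative, and we determine how badly the equality can fail. The optimal rate can be polylogarithmic in the single-letter expression (Theorem~\ref{theo:exp}). There are two general limits on the gap, one in terms of the blocklength and one in terms of how often the side information is effectively classical (Theorem~\ref{theo:limits}). Both are asymptotically attained by sources whose normalized rate-distortion functions we compute in the limit (Theorem~\ref{theo:sharp}). For the same sources, no fixed blocklength suffices: at small distortion, $R^{(n)}(D)$ saves almost nothing over lossless compression, whereas $R(D)$ can save almost everything (Corollary~\ref{cor:sharp}). Table~\ref{table:summary} collects these statements.

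\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Task and side information & Optimal rate & Reference\\
\midrule
Lossless, quantum & $H(X|B)$ & \cite{DW03}\\
Lossy, classical & $R=R^{(1)}$ & \cite{WZ76}\\
Lossy, quantum & $R=\lim_nR^{(n)}$ & \cite{LD09}\\
\midrule
Lossy, quantum & $R=O(\log^5R^{(1)})$ for some sources & Theorem~\ref{theo:exp}\\
Lossy, quantum & $R^{(n)}\ge R^{(1)}/n$, sharp & Theorems~\ref{theo:limits}, \ref{theo:sharp}\\
Lossy, classical weight $\omega$ & $R\ge\omega R^{(1)}$, sharp & Theorems~\ref{theo:limits}, \ref{theo:sharp}\\
\bottomrule
\end{tabular}
\vspace{0.7em}
\caption{First-order rates for a classical source with side information at the decoder. Classical weight is introduced in Definition~\ref{def:weight}.}
\label{table:summary}
\end{table}

The mechanism behind the gap is simple. Each source letter contains a long integer vector $a$. The decoder, Bob, receives a multimode coherent state whose amplitudes are proportional to $a$. This state is so dim that it reveals almost nothing about $a$, and it is occasionally erased. The distortion measure poses a task that is easy for someone who holds an even dimmer copy of the state. For someone with classical information only, the task is essentially as costly as learning $a$.

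The encoder, Alice, does not know which states were erased. A single-letter scheme must therefore describe $a$ for every letter it wishes to protect. Binning does not help, since Bob knows so little about the other letters. In a block code, however, Alice can send the single vector $w=a_1+\dots+a_n$. If the $i$th state is erased, Bob interferes parts of the other $n-1$ states and displaces the result. He obtains a dim coherent state with amplitudes proportional to
\[
w-\sum_{j\ne i}a_j=a_i .
\]
The subtraction takes place in the amplitudes, and Bob never learns any of the terms. In effect, a classical message has delivered a quantum auxiliary system.

\subsection{Prior Works}

For lossless compression with quantum side information, the second-order rate is due to Tomamichel and Hayashi \cite{TH13}. The sphere-packing bound of \cite{CHDH21} was matched, up to the critical rate, by Renes \cite{Ren22}; see also Cheng and Liu \cite{CL25}. For the lossy problem, the closest work is \cite{LD09}. Rate-distortion problems for quantum sources with side information, under other distortion criteria or with shared entanglement, are treated in \cite{DHWW13,WDHW13}. Classical Wyner--Ziv coding with erased side information was studied by Verd\'u and Weissman \cite{VW08}.

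Regularization is known to matter for several capacities of quantum channels \cite{SY08,Has09}, in some cases to arbitrarily high order \cite{CEM15}. Those examples rely on entangled inputs. Tikku, Berta and Renes \cite{TBR20} found non-additivity for wiretap channels with a classical input. In the present problem the source, the encoder, the message and the reproduction are all classical, and the side information is a product state for each source sequence.

Several ingredients of our construction are borrowed. Exponential quantum advantages in one-way communication go back to Bar-Yossef, Jayram and Kerenidis \cite{BJK08}; see also Montanaro \cite{Mon19}. Our task is a variant of heavy output generation \cite{AC17}, whose one-way communication version was analyzed by Kretschmer et al.\ \cite{K25}. Dim coherent states were used as fingerprints by Arrazola and L\"utkenhaus \cite{AL14}, and linear optics was used for quantum erasure correction in \cite{NAC08}. To keep the distortion measure independent of the side information, we use the point-line authentication idea of Gilbert, MacWilliams and Sloane \cite{GMS74}. What we add is the repair of erased side information from classical parity checks, and its use to transfer a quantum communication advantage to a problem with purely classical communication. All the estimates that we need for these ingredients are proved below.

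Section~\ref{sec:protocol} defines the task and Section~\ref{sec:main} states the results. Section~\ref{sec:pre} fixes notation and introduces our sources, whose rates are bounded in Section~\ref{sec:rates}. Sections~\ref{sec:rare} and~\ref{sec:fixed} treat vanishing and fixed erasure probability, respectively. Open questions are listed in Section~\ref{sec:disc}. The distortion measure is constructed in Appendix~\ref{app:game}.

\section{Lossy Data Compression with Quantum Side Information (Wyner--Ziv Coding)}\label{sec:protocol}

A \emph{source} consists of a classical-quantum state
\[
\rho_{XB}=\sum_{x\in\cX}p(x)\proj{x}\otimes\rho_B^x
\]
and a distortion measure $d:\cX\times\hX\to[0,\infty)$. The alphabets $\cX$ and $\hX$ are finite, $B$ is finite-dimensional, and $\min_{\hat x}d(x,\hat x)=0$ for every $x$. Alice observes $\bx=(x_1,\dots,x_n)$ with probability $p(\bx)=\prod_ip(x_i)$, and Bob holds $\rho^{\bx}_{B^n}=\bigotimes_i\rho_B^{x_i}$.

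An \emph{$n$-letter scheme} consists of a finite set $\cU$, a conditional distribution $P(u|\bx)$ on $\cU$ and, for every $u$, a positive operator-valued measure $\{\Pi^{(u)}_{\hat\bx}\}_{\hat\bx\in\hX^n}$ on $B^n$. Its \emph{distortion} is
\[
\sum_{\bx,u,\hat\bx}p(\bx)P(u|\bx)\Tr\big[\Pi^{(u)}_{\hat\bx}\rho^{\bx}_{B^n}\big]\;\frac1n\sum_{i=1}^nd(x_i,\hat x_i).
\]
A \emph{code} of blocklength $n$ is a scheme in which $u$ is a function of $\bx$. We regard $u$ as Alice's message, and call $\frac1n\log|\cU|$ the \emph{rate}. For $D\ge0$ let
\begin{align}
R(D)&:=\inf\{\text{rate of }\mathcal C:\ \mathcal C\text{ is a code of any blocklength with distortion}\le D\},\label{eq:R}\\
R^{(n)}(D)&:=\inf\Big\{\tfrac1nI(X^n;U|B^n):\ n\text{-letter schemes with distortion}\le D\Big\}.\label{eq:Rn}
\end{align}
By time sharing, $R$ is convex, and hence continuous, on $(0,\infty)$. Allowing distortion $D+o(1)$ in \eqref{eq:R} would therefore change nothing for $D>0$.

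Since $I(X^n;U|B^n)\le\log|\cU|$, a code of blocklength $n$ and distortion at most $D$ has rate at least $R^{(n)}(D)$. Consequently
\begin{equation}\label{eq:easy}
R(D)\ge\inf_nR^{(n)}(D).
\end{equation}
The theorem of Luo and Devetak \cite{LD09} gives equality in \eqref{eq:easy} for $D>0$. Our proofs use only the inequality. Product schemes and the choice $U=X$ show that
\[
0\le R^{(n)}(D)\le R^{(1)}(D)\le H(X|B).
\]

The following notion interpolates between classical and arbitrary side information.

\begin{defn}\label{def:weight}
Let $\omega\in[0,1]$. A source has \emph{classical weight} $\omega$ if $B=YC$ and
\[
\rho_B^x=\sum_yp(y|x)\proj{y}_Y\otimes\big(\omega\,\sigma_C^{y}+(1-\omega)\,\tau_C^{x,y}\big)
\]
for some states $\sigma_C^y$ and $\tau_C^{x,y}$.
\end{defn}

Thus, with probability $\omega$, the quantum part $C$ adds nothing to the classical part $Y$. Classical side information has weight $1$, and every source has weight $0$.

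\section{Main Results}\label{sec:main}

Our first theorem shows that the single-letter expression can exceed the optimal rate exponentially.

\begin{theo}[Exponential Gap]\label{theo:exp}
For every sufficiently large $N$ there is a source with $|\cX|=2^{2N}$ and a $\{0,1\}$-valued distortion measure such that the following hold. Distortion at most $1/N+1/N^2$ is attained without any message. As $N\to\infty$, we have $H(X|B)=N-o(N)$ and, for every fixed $\theta\in(0,1)$,
\[
R^{(1)}(\theta/N)=(1-\theta)N+o(N),\qquad R(\theta/N)=O(\log^5N).
\]
\end{theo}
\noindent Theorem~\ref{theo:exp} is proved in Section~\ref{sec:rare}.

The next theorem limits the gap for all sources. For $\omega=1$, its second part is the converse of Wyner and Ziv.

\begin{theo}[Limits on the Gap]\label{theo:limits}
For every source, every $n\ge1$ and every $D\ge0$:
\begin{enumerate}[(a)]
\item $R^{(n)}(D)\ge\frac1nR^{(1)}(D)$.
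\item If the source has classical weight $\omega$, then $R^{(n)}(D)\ge\omega R^{(1)}(D)$ and $R(D)\ge\omega R^{(1)}(D)$.
\end{enumerate}
\end{theo}
\noindent Theorem~\ref{theo:limits} is proved in Section~\ref{sec:optimality}.

For each fixed classical weight, we then find sources on which the bound in (b) is asymptotically an equality along the whole rate-distortion curve.

\begin{theo}[Extremal Sources]\label{theo:sharp}
Fix $\omega\in(0,1)$. There is a sequence of sources of classical weight $\omega$, with $\{0,1\}$-valued distortion measures and $H(X|B)\to\infty$, along which, for every fixed $D\in(0,\omega)$,
\begin{equation}\label{eq:curves}
\frac{R^{(1)}(D)}{H(X|B)}\to1-\frac D\omega,\qquad\frac{R(D)}{H(X|B)}\to\omega-D.
\end{equation}
Moreover, for every fixed $n\ge1$,
\begin{align}
\liminf\frac{R^{(n)}(D)}{H(X|B)}&\ge1-\frac D{\omega^n},\label{eq:nlower}\\
\limsup\frac{R^{(n)}(D)}{H(X|B)}&\le\frac1n\qquad\text{if }D>(n-1)\omega^2.\label{eq:nupper}
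\end{align}
\end{theo}

\begin{coro}\label{cor:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item For no $n\ge1$ and no $\omega\in(0,1)$ can the constants $1/n$ and $\omega$ in Theorem~\ref{theo:limits} be increased.
\item For every $n\ge1$ and $\delta\in(0,1)$ there are a source with $H(X|B)>0$ and a level $D>0$ such that
\[
R(D)\le\delta H(X|B),\qquad\text{while}\qquad R^{(m)}(D)\ge(1-\delta)H(X|B)\quad\text{for all }m\le n.
\]
\end{enumerate}
\end{coro}
\noindent Theorem~\ref{theo:sharp} and Corollary~\ref{cor:sharp} are proved in Section~\ref{sec:matching}.

\section{Preliminaries and Notation}\label{sec:pre}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For a tuple $X^n$, we denote by $X^{i-1}$ its first $i-1$ entries and by $X_{\ne i}$ all entries but the $i$th. A binomial random variable with $m$ trials and success probability $\omega$ is denoted by $\Bin(m,\omega)$.

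\subsection{Entropic Quantities}

Entropies and mutual informations are those of von Neumann; see \cite{Wil17} for their standard properties. If $U$ and $B$ are conditionally independent given the classical variable $X$, then
\begin{equation}\label{eq:mono}
I(X;U|B)=I(X;U)-I(U;B).
\end{equation}
By data processing, this quantity cannot decrease when $B$ is passed through a channel.

\subsection{Coherent States}

For $v\in\mathbb R^m$, the $m$-mode coherent state is
\[
\ket{\psi(v)}:=\bigotimes_{k=1}^m\Big(\e^{-v_k^2/2}\sum_{r\ge0}\frac{v_k^r}{\sqrt{r!}}\ket r\Big),
\qquad\text{so that}\qquad
\langle\psi(v)|\psi(v')\rangle=\e^{-\|v-v'\|^2/2}.
\]
Concatenating amplitude vectors corresponds to taking tensor products. The $k$th mode has mean photon number $v_k^2$. A single-mode state with mean photon number at most $x$ has entropy at most $g(x):=(x+1)\log(x+1)-x\log x$. We only use finitely many coherent states at a time, and work in their finite-dimensional span.

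The following standard fact describes what beam splitters and displacements can do.

\begin{lemm}\label{lem:optics}
Let $K:\mathbb R^m\to\mathbb R^{m'}$ be linear with $\|K\|\le1$, and let $c\in\mathbb R^{m'}$. There is a quantum channel that maps $\ket{\psi(v)}$ to $\ket{\psi(Kv+c)}$ for every $v$.
\end{lemm}
\begin{proof}
Put $K'=(1-K^{\mathsf T}K)^{1/2}$, so that $\|Kv\|^2+\|K'v\|^2=\|v\|^2$. The assignment $\ket{\psi(v)}\mapsto\ket{\psi(Kv+c)}\otimes\ket{\psi(K'v)}$ preserves inner products, and so extends to an isometry. Now discard the second factor.
\end{proof}

\subsection{A Distortion Measure on the Affine Plane}\label{sec:plane}

Let $q\ge2$ be a power of two and let $N\ge1$. Put
\[
\cA:=\{0,\dots,q-1\}^N\subset\mathbb R^N,\qquad\ell:=N\log q,\qquad F:=|\cA|=2^\ell.
\]
Fix any bijection between $\cA$ and the field $\F$ with $F$ elements. The field operations serve only to define lines. Sums and multiples of amplitude vectors are always taken in $\mathbb R^N$.

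The source alphabet is the plane $\cX=\F^2$. By a \emph{line} we mean the graph of an affine function $\F\to\F$. There are $F^2$ lines, every point lies on $F$ of them, and two distinct points lie on at most one. Let $X$ be a uniformly random point, let $A\in\cA$ be its first coordinate, and let $Y$ be a uniformly random line through $X$. Given $Y$, the point $X$ is uniform on $Y$ and is determined by $A$. Thus $A$ is uniform and independent of $Y$, and $H(X|Y)=\ell$.

The next proposition supplies a task that is solved by a very dim coherent state, but for which classical help costs almost as much as a full description of $X$.

\begin{prop}\label{prop:game}
There is a universal constant $c_0$ with the following property. Let $\ell\ge160$ and $\beta\in(0,1]$, and put
\[
\xi:=c_0\,\beta^{-2}\log^3\ell.
\]
Then there is a family $\hX$ of subsets of $\F^2$, containing all singletons, such that the distortion measure $d(x,\hat x):=\mathbf 1_{\{x\notin\hat x\}}$ satisfies the following.
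\begin{enumerate}[(a)]
\item A decoder who is given $Y$ and the state $\ket{\psi(\beta A)}$ can reach expected distortion at most $\ell^{-2}$.
\item If $U$ is a finite random variable, conditionally independent of $Y$ given $X$, and $\hat X\in\hX$ is a possibly randomized function of $(U,Y)$, then
\[
I(X;U|Y)\ge\big(1-\E\,d(X,\hat X)\big)\,\ell-\xi.
\]
\end{enumerate}
\end{prop}
\noindent The proof is given in Appendix~\ref{app:game}.

\subsection{The Erased Coherent-State Source}\label{sec:source}

Take $q$, $N$, $\beta$ and $d$ as in Proposition~\ref{prop:game}, together with an amplitude $\alpha\ge\beta$ and an erasure probability $\omega\in(0,1)$. The source letter $X$ is uniform on $\F^2$. The side information is $B=YC$, where $Y$ is the random line and $C$ holds $\ket{\psi(\alpha A)}$ unless it is erased. Explicitly, if $x$ has first coordinate $a$, then
\begin{equation}\label{eq:source}
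\rho_B^x=\frac1F\sum_{y\ni x}\proj y\otimes\Big(\omega\proj{\perp}+(1-\omega)\proj{\psi(\alpha a)}\Big),
\end{equation}
where $\ket\perp$ is orthogonal to all the coherent states. This source has classical weight $\omega$.

We have $I(X;C|Y)=(1-\omega)H(\bar\tau)$, where $\bar\tau$ is the average of the states $\proj{\psi(\alpha a)}$. Each mode of $\bar\tau$ has mean photon number at most $\alpha^2q^2$. Hence
\begin{equation}\label{eq:chi}
I(X;C|Y)\le\chi:=Ng(\alpha^2q^2),\qquad\ell-\chi\le H(X|B)\le\ell.
\end{equation}
We shall always choose the parameters so that $\xi$ and $\chi$ are $o(\ell)$.

\section{Compression Rates of the Erased Coherent-State Source}\label{sec:rates}

Throughout this section the source is \eqref{eq:source}.

\subsection{Achievability}

We begin with the code that sends nothing. On each unerased letter, Bob attenuates $\ket{\psi(\alpha A)}$ to $\ket{\psi(\beta A)}$ by Lemma~\ref{lem:optics}, and applies Proposition~\ref{prop:game}(a). This gives
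\begin{equation}\label{eq:zero}
\text{a code of rate $0$ and distortion at most }D_0:=\omega+\ell^{-2}.
\end{equation}
Parity checks over the integers allow him to serve the erased letters as well.

\begin{prop}[Repair of Erased Side Information]\label{prop:code}
For integers $1\le k<n$ there is a finite number $\Lambda_{n,k}\ge1$, depending only on $n$ and $k$, with $\Lambda_{n,1}=\sqrt n$ and the following property. If $\alpha\ge\Lambda_{n,k}\,\beta$, there is a code of blocklength $n$ with
\[
\text{rate}\le\frac kn\big(\ell+kN\log n\big),\qquad
\text{distortion}\le\ell^{-2}+\omega\Pr\big[\Bin(n-1,\omega)\ge k\big].
\]
\end{prop}

\begin{proof}
Let $V$ be the $k\times n$ Vandermonde matrix with entries $V_{ij}=j^{i-1}$. Write $a_1,\dots,a_n\in\cA$ for the first coordinates of the source letters. Alice sends the integer vectors
\[
w_i=\sum_{j=1}^nV_{ij}\,a_j,\qquad i=1,\dots,k.
\]
Each of their $kN$ entries lies between $0$ and $n^k(q-1)$, and so takes at most $qn^k$ values. This gives the bound on the rate.

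Bob first determines the set $E\subseteq\{1,\dots,n\}$ of erased letters, which does not disturb the other states. Let $V_E$ and $V_{E^c}$ be the corresponding column submatrices of $V$. Suppose that $|E|\le k$. Then $V_E$ has linearly independent columns, and we let $V_E^+$ be a left inverse. Treating the $N$ coordinates separately, we have
\[
a_E=V_E^+w-V_E^+V_{E^c}\,a_{E^c}.
\]
Hence the entire tuple $a=(a_1,\dots,a_n)$ is an affine function of its unerased part:
\[
a=(K_E\otimes1_N)\,a_{E^c}+c_E(w),\qquad K_E:v\mapsto\big(v,\,-V_E^+V_{E^c}v\big).
\]
Here the two components of $K_Ev$ are placed at the positions $E^c$ and $E$, and $c_E(w)$ is known to Bob. For $E=\emptyset$, the map $K_E$ is the identity. Define $\Lambda_{n,k}:=\max_{|E|\le k}\|K_E\|$. If $k=1=|E|$, then $K_Ev=(v,-\sum_jv_j)$ with $v\in\mathbb R^{n-1}$, and this map has norm $\sqrt n$.

Bob holds $\ket{\psi(\alpha a_{E^c})}$. By assumption, $K=(\beta/\alpha)K_E\otimes1_N$ is a contraction. Lemma~\ref{lem:optics}, with $c=\beta c_E(w)$, lets him convert his state into
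\[
\ket{\psi(\beta a)}=\ket{\psi(\beta a_1)}\otimes\dots\otimes\ket{\psi(\beta a_n)}.
\]
The conversion is exact for every source sequence. He then applies the decoder of Proposition~\ref{prop:game}(a) to each factor, using the corresponding line $Y_j$.

If $|E|>k$, Bob treats the unerased letters as in \eqref{eq:zero}, and outputs anything for the others.

The set $E$ is independent of $(X^n,Y^n)$. So, conditioned on $E$, the $j$th letter has expected distortion at most $\ell^{-2}$, unless $j\in E$ and $|E|>k$. The latter event has probability $\omega\Pr[\Bin(n-1,\omega)\ge k]$.
\end{proof}

\subsection{Bounds on the Finite-Letter Expressions}

\begin{prop}\label{prop:finite}
For all $n\ge1$ and $D\ge0$,
\begin{equation}\label{eq:finlower}
R^{(n)}(D)\ge\Big(1-\frac D{\omega^n}\Big)\ell-\xi-\chi.
\end{equation}
For $0\le D\le D_0$,
\begin{equation}\label{eq:finupper}
R^{(1)}(D)\le\Big(1-\frac D{D_0}\Big)\ell.
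\end{equation}
\end{prop}

\begin{proof}
Consider an $n$-letter scheme with distortion at most $D$. With probability $\omega^n$, independently of $(X^n,Y^n,U)$, all $n$ states are erased. On this event the reproduction is a randomized function of $(U,Y^n)$. Let $D_i$ be the expected distortion of the $i$th letter conditioned on the event. Then $\frac1n\sum_iD_i\le D/\omega^n$.

The variable $U_i:=(U,Y_{\ne i})$ is conditionally independent of $Y_i$ given $X_i$. The letters $X_i$ are conditionally independent given $Y^n$, and $Y_{\ne i}$ is independent of $(X_i,Y_i)$. Together with Proposition~\ref{prop:game}(b), these facts give
\[
I(X^n;U|Y^n)\ge\sum_iI(X_i;U|Y^n)=\sum_iI(X_i;U_i|Y_i)\ge\sum_i\big((1-D_i)\ell-\xi\big).
\]
By \eqref{eq:mono}, conditioning also on $C^n$ lowers the left-hand side by
\[
I(U;C^n|Y^n)\le I(X^n;C^n|Y^n)=nI(X;C|Y)\le n\chi.
\]
Dividing by $n$ proves \eqref{eq:finlower}.

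For \eqref{eq:finupper}, let $U=X$ with probability $1-D/D_0$, and let $U$ be a dummy symbol otherwise. In the first case Bob outputs the singleton $\{X\}$, and in the second he uses \eqref{eq:zero}. The distortion is at most $D$, and $I(X;U|B)=(1-D/D_0)H(X|B)$.
\end{proof}

\section{Vanishing Erasure Probability (Exponential Gap)}\label{sec:rare}

When erasures are rare, a single parity check can protect a very long block.

\begin{proof}[Proof of Theorem~\ref{theo:exp}]
Take the source \eqref{eq:source} with
\[
q=2,\qquad\omega=\frac1N,\qquad\beta^2=\frac{\log^{7/2}N}N,\qquad n=\Big\lfloor\frac N{\log^4N}\Big\rfloor,\qquad\alpha=\beta\sqrt n.
\]
Then $\ell=N$ and $|\cX|=2^{2N}$. Also $\xi=c_0N/\sqrt{\log N}=o(N)$. Since $\alpha^2\le1/\sqrt{\log N}$, we have $\chi=Ng(4\alpha^2)=o(N)$. By \eqref{eq:chi}, $H(X|B)=N-o(N)$, and \eqref{eq:zero} gives the claim about the code without a message. Proposition~\ref{prop:finite}, applied to a single letter, gives
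\[
R^{(1)}(\theta/N)=(1-\theta)N+o(N).
\]

Now apply Proposition~\ref{prop:code} with blocklength $n$ and $k=1$. The distortion of the code is at most
\[
\frac1{N^2}+(n-1)\omega^2=o(1/N),
\]
which is below $\theta/N$ for large $N$. Its rate is at most $N(1+\log n)/n=O(\log^5N)$.
\end{proof}

\begin{remark}
By Theorem~\ref{theo:limits}(a), any code for this source with distortion $\theta/N$ and rate $O(\log^5N)$ has blocklength $\Omega(N/\log^5N)$. The blocklength of our code is within a factor $O(\log N)$ of this bound.
\end{remark}

\section{Fixed Classical Weight (Sharp Bounds on the Gap)}\label{sec:fixed}

\subsection{Optimality}\label{sec:optimality}

We prove Theorem~\ref{theo:limits}. As in the classical converse, the other letters are absorbed into the auxiliary variable. Their quantum side information is replaced by classical data from which it can be prepared.

\begin{proof}[Proof of Theorem~\ref{theo:limits}]
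Fix an $n$-letter scheme with distortion at most $D$. Suppose that, for each $i$, we have a classical variable $G_i$ with three properties:
\begin{itemize}
\item it is generated from $X_{\ne i}$ using fresh randomness;
\item it is therefore independent of $X_iB_i$;
\item some channel applied to $G_i$ produces systems that have the same joint state with $X^nUB_i$ as $B_{\ne i}$ does.
\end{itemize}
Then $U_i:=(U,G_i)$ is conditionally independent of $B_i$ given $X_i$. A decoder who holds $U_i$ and $B_i$ can prepare the missing systems, perform the measurement of the scheme, and output its $i$th entry. This single-letter scheme has the same distortion as the $i$th letter of the original one. Choosing $i$ uniformly at random and including it in the auxiliary variable, we obtain
\begin{equation}\label{eq:avg}
R^{(1)}(D)\le\frac1n\sum_{i=1}^nI(X_i;U_i|B_i).
\end{equation}

(a) Take $G_i=X_{\ne i}$. The side information $X_{\ne i}B_i$ can be degraded to $B^n$. Hence, by \eqref{eq:mono},
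\[
I(X_i;U_i|B_i)=I(X^n;U|X_{\ne i}B_i)\le I(X^n;U|B^n).
\]
Insert this in \eqref{eq:avg} and take the infimum over schemes. The result is $R^{(1)}(D)\le nR^{(n)}(D)$.

(b) Independently for each $j$, let $Z_j=Y_j$ with probability $\omega$, and let $Z_j=(X_j,Y_j)$ otherwise. By Definition~\ref{def:weight}, $B_j$ can be prepared from $Z_j$. We may thus take $G_i=(X^{i-1},Z_{\ne i})$. Then
\begin{align*}
I(X^n;U|B^n)&\ge I(X^n;U|Z^n)=\sum_iI(X_i;U|X^{i-1}Z^n)=\sum_iI(X_i;U_i|Z_i)\\
&=\omega\sum_iI(X_i;U_i|Y_i)\ge\omega\sum_iI(X_i;U_i|B_i).
\end{align*}
Both inequalities follow from \eqref{eq:mono}; the second uses that $Y_i$ is part of $B_i$. The second equality holds because $G_i$ is independent of $(X_i,Z_i)$. By \eqref{eq:avg}, $R^{(n)}(D)\ge\omega R^{(1)}(D)$. The bound on $R(D)$ now follows from \eqref{eq:easy}.
\end{proof}

\subsection{Matching Bound}\label{sec:matching}

To reach the constant $\omega$, we use slightly more than $\omega n$ parity checks per block. We also let $q$ grow, so that a check costs hardly more than one source letter.

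\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
Index the sequence by $j\to\infty$. Put $k=\lceil\omega j+j^{2/3}\rceil$, which is less than $j$ for large $j$. Let
\[
q=2^{j^2},\qquad\Lambda=\max\{\Lambda_{j,k},\sqrt j\}.
\]
Choose $N$ with $\log N\ge q^2\Lambda^2$, and take the source \eqref{eq:source} with
\[
\beta^2=\frac{\log^4N}N,\qquad\alpha=\Lambda\beta.
\]
Then $N\le\ell=j^2N\le N^2$. Therefore
\begin{equation}\label{eq:small}
\xi=O\Big(\frac N{\log N}\Big),\qquad\chi\le Ng\Big(\frac{\log^5N}N\Big)=O(\log^6N).
\end{equation}
Both are $o(\ell)$, so that $H(X|B)=(1-o(1))\ell$ by \eqref{eq:chi}. Moreover, $D_0\to\omega$. Proposition~\ref{prop:finite} now yields \eqref{eq:nlower} and the first limit in \eqref{eq:curves}. Theorem~\ref{theo:limits}(b) then gives $\liminf R(D)/\ell\ge\omega-D$.

For the reverse inequality, apply Proposition~\ref{prop:code} with blocklength $j$ and $k$ checks. The rate is at most
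\[
\frac kj\Big(1+\frac{k\log j}{j^2}\Big)\ell=(\omega+o(1))\,\ell.
\]
The distortion is at most $\ell^{-2}+\Pr[\Bin(j-1,\omega)\ge k]$, which tends to zero by Chebyshev's inequality. Use this code on a fraction $1-D/\omega+o(1)$ of the letters, and the code \eqref{eq:zero} on the rest. This shows that
\[
R(D)\le\Big(1-\frac D\omega+o(1)\Big)(\omega+o(1))\,\ell=(\omega-D+o(1))\,\ell,
\]
which completes the proof of \eqref{eq:curves}.

The bound \eqref{eq:nupper} is trivial for $n=1$. For fixed $n\ge2$ and $j\ge n$, we have $\Lambda\ge\Lambda_{n,1}$. Proposition~\ref{prop:code}, with a single check, then gives a code of blocklength $n$ with rate at most $(1+o(1))\ell/n$ and distortion at most $(n-1)\omega^2+o(1)$. If $D>(n-1)\omega^2$, its rate is eventually an upper bound on $R^{(n)}(D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) By \eqref{eq:curves}, $R(D)/R^{(1)}(D)\to\omega$, so the constant $\omega$ is optimal. For the constant $1/n$, take $\omega<1/n$ and $D=n\omega^2$. By \eqref{eq:curves} and \eqref{eq:nupper},
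\[
\limsup\frac{R^{(n)}(D)}{R^{(1)}(D)}\le\frac1{n(1-n\omega)},
\]
and $\omega$ may be taken arbitrarily small.

(b) Take $\omega=\delta/2$ and $D=\delta\omega^n/2$. By \eqref{eq:curves} and \eqref{eq:nlower}, all sufficiently late members of the sequence have the required properties.
\end{proof}

\begin{remark}
By \eqref{eq:chi} and \eqref{eq:small}, the quantum part of the side information in Theorem~\ref{theo:sharp} carries only $O(\log^6\ell)$ bits per letter about the source. Yet the rate $(\omega-D)\ell$ is, to leading order, the rate that would be needed if every unerased letter were revealed to Bob in full.
\end{remark}

\section{Discussion}\label{sec:disc}

Lossless compression with quantum side information is governed by the same single-letter entropies as its classical counterpart. We have shown that this correspondence ends with the Wyner--Ziv problem. The single-letter expression can be exponentially too large (Theorem~\ref{theo:exp}), and no fixed blocklength gives a constant-factor approximation for all sources (Corollary~\ref{cor:sharp}). For a given blocklength or classical weight, the worst ratio is known exactly (Theorems~\ref{theo:limits} and~\ref{theo:sharp}).

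The gap is quantum for the following reason. Our code also makes sense when Bob holds a classical noisy copy of $A$, and it then hands him a noisier copy for each erased letter. But that copy is itself an admissible auxiliary variable, so \eqref{eq:WZ} already accounts for it. A dim coherent state is not admissible. Proposition~\ref{prop:game} shows that every classical substitute for it is expensive.

Our results concern the expressions $R^{(n)}$, and do not exclude a computable formula of a different kind. They also leave the following questions open.
\begin{enumerate}[(1)]
\item Our distortion measures come from a random construction, and the alphabets are large. Can $R(D)<R^{(1)}(D)$ for the Hamming distortion, or for a single qubit of side information?
\item A ratio $r$ between $R^{(1)}(D)$ and $R(D)$ occurs in our examples only at distortion $O(1/r)$. For $d\le1$ and fixed $\delta>0$, is $R^{(1)}(D+\delta)$ bounded by a multiple of $R(D)$ that depends only on $\delta$?
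\item Our codes have positive distortion. Is the limit of $R(D)$ as $D\to0$ given by $R^{(1)}(0)$? This is the regime of function computation \cite{OR01}.
\item In Corollary~\ref{cor:sharp}(b) the source depends on $n$. Are there a single source and a level $D>0$ with $R^{(n)}(D)>R(D)$ for every $n$?
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:game}}\label{app:game}

We attach a random test to each line of the plane. A reproduction letter will be the set of points on a line that accept a given answer to its test.

\subsection{Parameters}

Set
\[
s=160\ell,\qquad L=s\ell,\qquad t=\lceil600\ln\ell\rceil,\qquad\ket{\phi_a}=\ket{\psi(\beta a/\sqrt t)}\quad(a\in\cA).
\]
We regard the $F$ vectors $\ket{\phi_a}$ as elements of $\mathbb C^F$. By Lemma~\ref{lem:optics}, a channel converts $\ket{\psi(\beta a)}$ into $\ket{\phi_a}^{\otimes t}$ for all $a$.

Call $a$ and $a'$ \emph{close} if $|\langle\phi_a|\phi_{a'}\rangle|>1/(5s)$. In particular, $a$ is close to itself. Since $a-a'$ has integer entries, closeness implies
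\[
\|a-a'\|_1\le\|a-a'\|^2<r:=2t\beta^{-2}\ln(5s).
\]
Hence every $a$ is close to at most $\Delta:=(2N+1)^{\lfloor r\rfloor}$ elements of $\cA$. Put $T:=\ell L^2\Delta$. As $N\le\ell$ and $\beta\le1$, we have $\log(4\ell^3T)=O(\beta^{-2}\log^3\ell)$ with a universal constant. We fix $c_0$ so that
\begin{equation}\label{eq:xiT}
\xi\ge\log(4\ell^3T)\ge6+\log(1+T).
\end{equation}

\subsection{A Single Random Test}

A \emph{test} is a tuple of $t$ orthonormal bases $\{\ket{e^{(j)}_z}\}_{z=1}^F$ of $\mathbb C^F$, indexed by $j=1,\dots,t$. An \emph{answer} is a tuple $\bz\in\{1,\dots,F\}^t$. Its \emph{acceptance set} is
\[
\cA(\bz):=\Big\{a\in\cA:\ F\sum_{j=1}^t\big|\langle e^{(j)}_{z_j}|\phi_a\rangle\big|^2\ge\frac{3t}2\Big\}.
\]
In a \emph{random test}, the bases are independent and Haar distributed. If $\ket e$ is a uniformly random unit vector in $\mathbb C^F$ and $\Pi$ is a projection of rank $h<F$, then $\bra e\Pi\ket e$ has the beta distribution with parameters $h$ and $F-h$. In particular,
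\begin{equation}\label{eq:moments}
\E\bra e\Pi\ket e^m=\frac{h(h+1)\cdots(h+m-1)}{F(F+1)\cdots(F+m-1)}.
\end{equation}

\begin{lemm}\label{lem:test}
A random test has the following properties.
\begin{enumerate}[(a)]
\item Fix $a\in\cA$, and let $\bz$ be the result of measuring $\ket{\phi_a}^{\otimes t}$ in the $t$ bases. Over the choice of the test and the outcome, $\Pr[a\notin\cA(\bz)]\le\ell^{-3}$.
\item For every fixed $S\subseteq\cA$,
\[
\E\max_{\bz}|S\cap\cA(\bz)|\le L^2\Delta+\frac{2|S|}\ell.
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(a) The variables $\eta_j:=F|\langle e^{(j)}_{z_j}|\phi_a\rangle|^2$ are independent and identically distributed. By Born's rule,
\[
\E\,\eta_j^m=F^{m+1}\,\E|\langle e|\phi_a\rangle|^{2(m+1)}.
\]
So \eqref{eq:moments} gives $\E\,\eta_j=2F/(F+1)\ge7/4$ and $\E\,\eta_j^2\le6$. We have $\e^{-x}\le1-x+x^2/2$ for $x\ge0$, and therefore $\E\,\e^{-\lambda\eta_j}\le\e^{-7\lambda/4+3\lambda^2}$ for $\lambda\ge0$. Markov's inequality with $\lambda=1/24$ yields
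\[
\Pr\Big[\sum_j\eta_j<\frac{3t}2\Big]\le\e^{t(-\lambda/4+3\lambda^2)}=\e^{-t/192}\le\ell^{-3}.
\]

(b) First fix an answer $\bz$ and elements $a_1,\dots,a_s$, no two of which are close. The Gram matrix of the vectors $\ket{\phi_{a_i}}$ has all its eigenvalues in $[4/5,6/5]$. Hence $\sum_i\proj{\phi_{a_i}}\le\frac65\Pi$, where $\Pi$ is a projection of rank $s$.

Put $\zeta_j:=F\bra{e^{(j)}_{z_j}}\Pi\ket{e^{(j)}_{z_j}}$. If all the $a_i$ lie in $\cA(\bz)$, then $\sum_j\zeta_j\ge\frac54ts$. The $\zeta_j$ are independent, and \eqref{eq:moments} gives $\E\,\zeta_j^m\le s(s+1)\cdots(s+m-1)$. Summing the exponential series, we get $\E\,\e^{\zeta_j/5}\le(5/4)^s$. Therefore
\begin{equation}\label{eq:sound}
\Pr\big[a_1,\dots,a_s\in\cA(\bz)\big]\le\Big(\frac54\,\e^{-1/4}\Big)^{ts}\le\e^{-ts/40}.
\end{equation}

Next fix $L$ elements, no two of which are close. There are $F^t\le\e^{ts/160}$ answers. Since $L\le\ell^3$, there are at most $L^s\le\e^{ts/160}$ ways to choose $s$ of the elements. By \eqref{eq:sound}, the probability that some acceptance set contains $s$ of them is at most $\e^{-ts/80}\le1/\ell$.

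Finally, let $S$ be nonempty. Draw $a_1,\dots,a_L$ uniformly from $S$, independently of each other and of the test. For every fixed test,
\[
\max_\bz\frac{|S\cap\cA(\bz)|}{|S|}\le\E_{a_1,\dots,a_L}\max_\bz\frac{|\{i:a_i\in\cA(\bz)\}|}L,
\]
because a maximum of expectations is at most the expectation of the maximum. Two of the samples are close with probability at most $L^2\Delta/|S|$. Otherwise, by the preceding paragraph, the maximum on the right is below $s/L=1/\ell$, except with probability $1/\ell$ over the test. Averaging over the test bounds the right-hand side by $L^2\Delta/|S|+2/\ell$, as required.
\end{proof}

\subsection{One Test for Each Line}

Choose an independent random test for each line $y$. Identify the points of $y$ with their first coordinates, so that the acceptance sets of its test become subsets $\cA_y(\bz)\subseteq y$. Let $\hX$ consist of all the sets $\cA_y(\bz)$ and all singletons.

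The decoder in Proposition~\ref{prop:game}(a) converts $\ket{\psi(\beta A)}$ into $\ket{\phi_A}^{\otimes t}$, measures in the bases of the test of $Y$, and outputs $\cA_Y(\bz)$. By Lemma~\ref{lem:test}(a), its distortion has mean at most $\ell^{-3}$ over the choice of the tests. By Markov's inequality, statement (a) holds with probability at least $1-1/\ell$.

If $\xi>\ell$, statement (b) is trivial and we are done. Assume from now on that $\xi\le\ell$. By \eqref{eq:xiT}, this implies $T\le F/(4\ell^3)$.

Fix a set $\Sigma\subseteq\F^2$ with $|\Sigma|=TF$, and put
\[
n_y:=|\Sigma\cap y|,\qquad M_y:=\max_\bz|\Sigma\cap\cA_y(\bz)|.
\]
Every point lies on $F$ lines, and two distinct points lie on at most one. Thus
\[
\sum_yn_y=TF^2,\qquad\sum_yn_y^2\le TF^2+(TF)^2\le2T^2F^2.
\]
The variables $M_y\in[0,n_y]$ are independent. By Lemma~\ref{lem:test}(b),
\[
\sum_y\E M_y\le F^2L^2\Delta+\frac{2TF^2}\ell=\frac{3TF^2}\ell.
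\]
Hoeffding's inequality \cite{Hoe63} therefore gives
\[
\Pr\Big[\sum_yM_y>\frac{4TF^2}\ell\Big]\le\exp\Big(-\frac{2(TF^2/\ell)^2}{\sum_yn_y^2}\Big)\le\e^{-F^2/\ell^2}.
\]
The number of sets $\Sigma$ is at most $F^{2TF}\le\e^{2\ell TF}\le\e^{F^2/(2\ell^2)}$. Hence, with probability greater than $1/2$,
\begin{equation}\label{eq:all}
\sum_yM_y\le\frac{4TF^2}\ell\qquad\text{for every $\Sigma$ with }|\Sigma|=TF.
\end{equation}
We fix tests for which both statement (a) and \eqref{eq:all} hold.

\subsection{The Cost of Classical Help}

For a map $f$ from lines to $\hX$, define
\[
\Sigma_f:=\big\{x\in\F^2:\ \Pr[x\in f(Y)\mid X=x]>5/\ell\big\}.
\]
We claim that $|\Sigma_f|<TF$. Suppose otherwise, and let $\Sigma\subseteq\Sigma_f$ have exactly $TF$ elements. By the definition of $\Sigma_f$,
\[
\sum_y|\Sigma\cap y\cap f(y)|>TF\cdot F\cdot\frac5\ell.
\]
On the other hand, $f(y)$ is an acceptance set of $y$, or a singleton, or a subset of another line. In the last two cases it meets $y$ in at most one point. So the sum is at most $\sum_y(M_y+1)$. By \eqref{eq:all} and $T\ge\ell$, this is at most $5TF^2/\ell$, which is a contradiction.

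Now let $U$ and $\hat X$ be as in Proposition~\ref{prop:game}(b), and put $D=\E\,d(X,\hat X)$. Choosing the best reproduction for each value of $(U,Y)$ cannot increase $D$. We may thus assume that $\hat X=f_U(Y)$ for some maps $f_u$. Write $\Sigma_u:=\Sigma_{f_u}$.

Given $(U,X)$, the line $Y$ is uniform among the $F$ lines through $X$. This has two consequences. First,
\[
p:=\Pr[X\in\Sigma_U]\ge1-D-\frac5\ell.
\]
Second, each point other than $X$ lies on $Y$ with conditional probability at most $1/F$, so that
\[
\E|\Sigma_U\cap Y|\le1+T.
\]
The quantity $I(X;U|Y)$ is the relative entropy of $P_{XYU}$ with respect to $P_{X|Y}P_{YU}$. Under the latter distribution, $X$ is uniform on $Y$ given $(Y,U)$. The event $\{X\in\Sigma_U\}$ therefore has probability $p'\le(1+T)/F$ under it. Data processing for the indicator of this event gives
\[
I(X;U|Y)\ge p\log\frac1{p'}-1\ge p\,\ell-\log(1+T)-1\ge(1-D)\ell-6-\log(1+T).
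\]
By \eqref{eq:xiT}, this proves statement (b), and with it Proposition~\ref{prop:game}.\qed

\end{document}
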